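# Hypercubes Are Asymptotically Optimal for Encoding Examples to a Given Accuracy with a Threshold Layer

Claude

*Autonomous unpublished manuscript*

**Abstract**—The entropy bound of Beiu and de Pauw cuts a convex set holding the examples into hypercubes of diagonal $d$, and charges each example the logarithm of the number of cells. We ask whether other hyperplanes can give fewer cells. If every cell must fit in a ball of radius $d/2$, at least $V/(d/\sqrt n)^n$ cells are needed in $\mathbb R^n$, where $V$ is the volume of the set less a boundary strip of width $d$. This determines the least density of a totally separable covering of $\mathbb R^n$ by equal balls, extending a planar theorem of G. Fejes Tóth to all dimensions. If the cells need only have diameter at most $d$, the bound holds within a factor $2^{n/2}$. It holds within a factor $1-o(1)$ as $d\to0$, for fixed $n$ and a fixed set, when no $n+1$ hyperplanes share a point. Under the radius requirement, and for large $n$ and $D/d$, the best constant in the bound of $n\{\log(D/d)+c\}$ bits per example is $c=\frac12\log(\pi e)\approx1.5471$, in place of $1.8396$.

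**Keywords**—neural networks, entropy, classification problems, hyperplane arrangements, totally separable coverings.

## 1. Introduction

A layered network of threshold neurons sees an example only through the cell, cut out by the hyperplanes of its first layer, in which the example falls. The logarithm of the number of cells is the *number-of-bits* needed to name that cell. Beiu and de Pauw [5] estimate it for a dichotomy in $\mathbb R^n$ whose interclass distances lie between $d$ and $D$. They enclose one class in the intersection of two balls, and divide its volume by that of a hypercube of diagonal $d$. This gives about $n\{\log(D/d)+1.8396\}$ bits per example. One can try to do better in two ways:

- replace the grid by other hyperplanes, in the hope of getting rounder cells;
- enclose the examples in a smaller set.

The first looks promising, because partitions with unrestricted cells save about $1.047$ bits per coordinate over hypercubes. We prove the following for hyperplanes cutting a convex set.

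- If each example must be recoverable within $d/2$, nothing can be saved apart from a boundary term (Proposition 3).
- If examples at distance $d$ or more need only be told apart, at most half a bit per coordinate can be saved, with the same boundary term (Proposition 3). If also no $n+1$ hyperplanes share a point, the saving vanishes as $d\to0$ for a fixed set (Proposition 5).

Proposition 6 combines the first result with a recent theorem on universal covers, and finds the best constant when the enclosing convex set may be changed too. Section 2 fixes the notations, Section 3 reviews earlier work, and Section 4 contains the proofs.

## 2. Some Notations

Let $n\ge2$. We write $\mu_k$ for $k$-dimensional volume, $B[c,r]$ for a closed Euclidean ball, $\alpha(n)$ for the volume of the unit ball, and $\log$ for the logarithm to base 2. The hypercube of diagonal $d$ has volume

$$v_{hc}=(d/\sqrt n)^n. \tag{1}$$

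The set $\Omega\subset\mathbb R^n$ is always nonempty, bounded, open and convex. We put

$$\Omega_{-d}=\{x: B[x,d]\subset\Omega\},\qquad \Omega_{+d}=\Omega+B[0,d]. \tag{2}$$

A *layer* $H$ is a finite set of distinct hyperplanes $w\cdot x+\theta=0$, with $|w|=1$. Its *faces* are the nonempty sets obtained by prescribing the sign ($-$, $0$ or $+$) of every $w\cdot x+\theta$. Faces of dimension $n$, $n-1$ and $0$ are *cells*, *walls* and *vertices*. We denote by $M(H,\Omega)$ the number of cells meeting $\Omega$, so the *number-of-bits* per example is $\log M(H,\Omega)$.

On $\Omega$, the layer is:

- *$d$-accurate* if the part of each cell in $\Omega$ lies in a ball of radius $d/2$. This is necessary for recovering every example within $d/2$ from the outputs of the layer.
- *$d$-separating* if the part of each cell in $\Omega$ has diameter at most $d$. This is necessary for giving different outputs to any two examples at distance at least $d$. The same diameter bound then holds for every face, as a face lies in the closure of a cell.
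- *simple* if no point of $\Omega$ lies on more than $n$ hyperplanes. For any weights, this holds for almost all thresholds.

The grid of side $d/\sqrt n$ has all three properties, and for it

$$M\le \mu_n(\Omega_{+d})/v_{hc}. \tag{3}$$

A *flag* of a layer, or of a convex polytope, is a sequence of faces $F_0,\dots,F_n$ with $\dim F_k=k$, each contained in the closure of the next. We denote by $\Phi(H,\Omega)$ the number of flags of $H$ whose vertex $F_0$ is in $\Omega$. For symmetric matrices, $A\prec B$ means that $B-A$ is positive definite.

## 3. Previous Results

The grid of side $d/\sqrt n$ was applied to classification by Beiu [4], and the intersection of two balls was introduced in [5]. Entropy bounds for limited weights followed in [6, 9]. Later work on cutting a set by random hyperplanes [16], and on the first layer of memorizing networks [17], estimates the number of hyperplanes up to constant or logarithmic factors. That precision does not determine a constant such as $1.8396$.

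For the number of cells, the closest results come from discrete geometry.

- By the isodiametric inequality, a cell of diameter $d$ has volume at most $\alpha(n)(d/2)^n=v_{hc}\,(\pi e/2)^{n/2-o(n)}$. The ball coverings of Rogers [18] show that unrestricted partitions reach this mean volume up to a polynomial factor. This is the gap of $\frac12\log(\pi e/2)\approx1.047$ bits per coordinate.
- A covering by equal balls is *totally separable* if the cells of some locally finite family of hyperplanes are covered by pairwise distinct balls of the covering. G. Fejes Tóth [11] proved that the least density in the plane is $\pi/2$, that of the square grid.
- Bezdek and Lángi [7] proved an analogous bound on the two-dimensional sphere, and gave some estimates on spheres of higher dimension.

We know of no earlier sharp bound on the number of cells under the radius requirement for $n\ge3$, or under the diameter requirement for $n\ge2$.

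The proofs use four known facts.

**(A)** A set of diameter $d$ lies in a ball of radius $d\sqrt{n/(2n+2)}$ (Jung [14]).

**(B)** A measurable set containing a congruent copy of every set of diameter 1 has volume at least $\alpha(n)\,2^{-n/2-O(\sqrt{n\log n})}$ (Arman, Bondarenko, Prymak and Radchenko [1]).

**(C)** Let $\beta$ be a Borel measure of mass $n$ on the unit sphere, with $\beta(E)<\dim E$ for every linear subspace $E\ne\{0\},\mathbb R^n$. Then some positive definite $T$ satisfies
$$\int \frac{ww^\top}{w^\top Tw}\,d\beta(w)=T^{-1}$$
(see [8]).

**(D)** A convex function $G$ on $\mathbb R^n$ has a second-order Taylor expansion at almost every point. Its Hessian $\nabla^2G$ there is the density of the absolutely continuous part of its distributional Hessian [10, §6.4]. Its Monge–Ampère measure $X\mapsto\mu_n(\partial G(X))$, where $\partial G$ is the subdifferential, has absolutely continuous part $\det\nabla^2G\,dx$ [20, §4.1]. If convex functions converge locally uniformly, their Monge–Ampère measures converge weakly [13, §1.2].

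## 4. Entropy Bounds

A single cell can be much larger than a hypercube of the same radius, so the bound has to come from averaging. We show that cells have on average no more flags than a hypercube, and that no flag accounts for more volume than a flag of a hypercube. For $\Omega$ replaced by the whole space, the bound on walls below is known [12].

**Proposition 1.** *At most $n\,M(H,\Omega)$ walls meet $\Omega$, and*

$$\Phi(H,\Omega)\le 2^n\,n!\,M(H,\Omega). \tag{4}$$

*Proof.* We use induction on the dimension. On a line, $k$ points give $k+1$ cells, $k$ walls and $2k$ flags, so both claims hold.

For the walls, insert the hyperplanes one at a time. Let the new hyperplane $h$ meet $\Omega$, and let the earlier ones cut $h\cap\Omega$ into $M'$ cells of dimension $n-1$. The number of cells meeting $\Omega$ grows by exactly $M'$.

There are $M'$ new walls in $h$, and one more wall for each old wall that $h$ splits inside $\Omega$. Distinct split walls meet $h$ in distinct $(n-2)$-dimensional faces, so by induction there are at most $(n-1)M'$ of them. The number of walls therefore grows by at most $nM'$, which proves the first claim.

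For $h\in H$, let $H|h$ be the layer induced in $h$ by the other hyperplanes. Its faces are the faces of $H$ contained in $h$. A flag of $H$ is determined by the hyperplane $h$ containing $F_{n-1}$, a flag of $H|h$, and a side of $h$. Hence

$$\Phi(H,\Omega)=2\sum_{h}\Phi(H|h,\Omega\cap h)\le 2^n(n-1)!\sum_h M(H|h,\Omega\cap h).$$

The last sum counts the walls meeting $\Omega$, and (4) follows. □

The next estimate uses successive orthogonal projections, an idea from Rogers's bound on ball packings [19].

**Proposition 2.** *A convex $n$-dimensional polytope with $\varphi$ flags, contained in a ball of radius $r$, has volume at most $\varphi\,(r/\sqrt n)^n/n!$.*

*Proof.* Let $c$ be the centre of the ball. For each face $F$, let $p_F$ be the orthogonal projection of $c$ on the affine hull of $F$.

A face $F$ of dimension $k\ge1$ is covered by the pyramids with apex $p_F$ over its facets. This is true even if $p_F\notin F$: continue the ray from $p_F$ through a point of $F$ until it leaves $F$. The pyramid over a facet $F'$ has height $|p_F-p_{F'}|$, so

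$$\mu_k(F)\le\frac1k\sum_{F'}|p_F-p_{F'}|\,\mu_{k-1}(F').$$

By iteration, the volume of the polytope is at most

$$\frac1{n!}\sum_{\text{flags}}\ \prod_{k=1}^n|p_{F_k}-p_{F_{k-1}}|. \tag{5}$$

The vector $p_{F_k}-p_{F_{k-1}}$ is parallel to $F_k$ and orthogonal to $F_{k-1}$. The $n$ vectors of a flag are therefore mutually orthogonal. Their sum joins the vertex $F_0$ to $c$, so their squared lengths add up to at most $r^2$. By the inequality of arithmetic and geometric means, each product in (5) is at most $(r/\sqrt n)^n$. □

**Proposition 3.** *For all $n$, $\Omega$ and $d>0$, a $d$-accurate layer has*

$$M(H,\Omega)\ge\frac{\mu_n(\Omega_{-d})}{v_{hc}}, \tag{6}$$

*and a $d$-separating layer has*

$$M(H,\Omega)\ge\Big(\frac{n+1}{2n}\Big)^{n/2}\,\frac{\mu_n(\Omega_{-d})}{v_{hc}}. \tag{7}$$

*Proof.* Put $r=d/2$ in the first case and $r=d\sqrt{n/(2n+2)}$ in the second. In both cases the part of each cell in $\Omega$ has diameter at most $d$. It also lies in a ball of radius $r$, by assumption or by (A).

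Let a cell $C$ contain a point $x\in\Omega_{-d}$. Then $C\cap\Omega\subset B[x,d]\subset\Omega$. As $C$ is convex and $\Omega$ is open, all of $C$ lies in $B[x,d]$. So the closure of $C$ is a polytope in a ball of radius $r$, and all its flags are counted by $\Phi(H,\Omega)$.

These cells cover $\Omega_{-d}$ up to a null set, and different cells have different flags. Propositions 2 and 1 give

$$\mu_n(\Omega_{-d})\le\Phi(H,\Omega)\,\frac{(r/\sqrt n)^n}{n!}\le M(H,\Omega)\Big(\frac{2r}{\sqrt n}\Big)^n .$$

Substituting the two values of $r$ concludes the proof. □

Two consequences are immediate.

- For a ball of radius $D>d$, (3) and (6) place the least number of cells of a $d$-accurate layer between $\alpha(n)(D-d)^n/v_{hc}$ and $\alpha(n)(D+d)^n/v_{hc}$.
- *The least density of a totally separable covering of $\mathbb R^n$ by equal balls is $\alpha(n)(\sqrt n/2)^n$.* For unit balls, apply (6) with $d=2$ to a ball of radius $R$. At least $\alpha(n)(R-2)^n(\sqrt n/2)^n$ cells meet it, and their covering balls lie in the concentric ball of radius $R+2$. Letting $R\to\infty$ gives the lower bound, which the balls circumscribed about a cubic grid attain.

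We now remove the factor lost in (7), for simple layers and small $d$. Proposition 2 cannot do this alone, since it fails for a regular pentagon if $r$ is replaced by half the diameter. We use instead the local distribution of the weight vectors, described by a measure $\nu$ on the unit sphere.

In the following statement, the matrix $S$ gives the Lewis position of $\nu$ [15]. Step 3 of the proof follows the approach of Ball and Prodromou [2], who proved the corresponding trace inequality for sections of a cube.

**Proposition 4.** *Let $\nu$ be a finite Borel measure on the unit sphere such that, for every vector $v$ and every positive definite $T$,*

$$\int|w\cdot v|\,\frac{ww^\top}{w^\top Tw}\,d\nu\prec T^{-1}\quad\Longrightarrow\quad|v|\le1. \tag{8}$$

*Then there is a positive definite $S$ with*

$$\int\frac{ww^\top}{\sqrt{w^\top Sw}}\,d\nu=S^{-1}\qquad\text{and}\qquad\operatorname{tr}S\le1. \tag{9}$$

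*Proof.* By (8), no nonzero vector is orthogonal to the support of $\nu$. Hence $\int\sqrt{w^\top Sw}\,d\nu$ is at least a positive constant times the square root of the largest eigenvalue of $S$. It follows that

$$\int\sqrt{w^\top Sw}\,d\nu-\tfrac12\ln\det S$$

tends to infinity when an eigenvalue of $S$ tends to $0$ or $\infty$. At a minimizer its gradient vanishes, which is the equation in (9). It remains to bound the trace.

Let $\tilde\nu$ be the image of the measure $|S^{1/2}w|\,d\nu(w)$ under the map $w\mapsto u=S^{1/2}w/|S^{1/2}w|$. Then

$$\int uu^\top d\tilde\nu=I. \tag{10}$$

For a vector $z$ and a linear subspace $E$, define

$$s_z(E)=\dim E-\int_E|u\cdot z|\,d\tilde\nu,\qquad K=\{z:\ s_z(E)\ge0\text{ for all }E\}.$$

The set $K$ is convex and compact, and contains $0$.

*Step 1: $z^\top Sz\le1$ for all $z\in K$.* Put $v=S^{1/2}z$. The condition $z\in K$ says that $\int_E|w\cdot v|\,d\nu\le\dim E$ for all $E$. Fix $0<t<1$, and add to $t|w\cdot v|\,d\nu$ the positive multiple of the uniform measure that makes the total mass $n$.

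The result satisfies the hypothesis of (C); let $T$ be the matrix given there. The uniform part contributes a positive definite matrix to $T^{-1}$. Dropping it gives the left side of (8) for the vector $tv$. Thus $|tv|\le1$, and we let $t\to1$.

*Step 2: if $L$ is a subspace of dimension $k\ge1$, every extreme point $z$ of $K\cap L$ has $|z|^2\ge k$.* Choose $E$ of largest dimension with $s_z(E)=0$; the zero subspace qualifies. For any subspace $F$, the dimension formula and the inequality $1_{E+F}+1_{E\cap F}\ge1_E+1_F$ give

$$s_z(F)=s_z(F)+s_z(E)\ge s_z(E+F)+s_z(E\cap F)\ge s_z(E+F).$$

The subspaces strictly containing $E$ form a compact family. On it $s_z$ is positive, and lower semicontinuous by Fatou's lemma. So there is $\eta>0$ with $s_z(F)\ge\eta$ for all $F\not\subset E$.

Suppose that a nonzero $y\in L$ is orthogonal to $E$. Replacing $z$ by $z\pm\varepsilon y$ leaves $s_z(F)$ unchanged for $F\subset E$. For other $F$ it changes $s_z(F)$ by at most $n\varepsilon|y|$, since $\tilde\nu$ has mass $n$. Both points would lie in $K\cap L$ for small $\varepsilon$, which is impossible at an extreme point. Hence $\dim E\ge k$.

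By (10), $\tilde\nu(E)\le\dim E$. The Cauchy–Schwarz inequality now gives

$$(\dim E)^2=\Big(\int_E|u\cdot z|\,d\tilde\nu\Big)^2\le\tilde\nu(E)\int(u\cdot z)^2d\tilde\nu\le\dim E\cdot|z|^2,$$

so $|z|^2\ge\dim E\ge k$.

*Step 3: for every positive semidefinite $Q$ with range $L$, some $z\in K\cap L$ has $z^\top Qz\ge\operatorname{tr}Q$.* We use induction on $k=\dim L$, the case $k=0$ being trivial. Let $t$ be the least positive eigenvalue of $Q$, and put $Q'=Q-tP_L$, where $P_L$ is the orthogonal projection on $L$. This matrix is positive semidefinite, and its range is a proper subspace of $L$.

The convex function $z^\top Q'z$ attains its maximum over $K\cap L$ at an extreme point $z$. By induction this maximum is at least $\operatorname{tr}Q'$. By Step 2,

$$z^\top Qz=z^\top Q'z+t|z|^2\ge\operatorname{tr}Q'+tk=\operatorname{tr}Q.$$

Step 3 with $Q=S$, together with Step 1, gives $\operatorname{tr}S\le1$. □

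**Proposition 5.** *Fix $n$ and $\Omega$. As $d\to0$, the least value of $M(H,\Omega)$ over all simple $d$-separating layers is*

$$(1+o(1))\,\mu_n(\Omega)/v_{hc}. \tag{11}$$

*Proof.* The upper bound is (3). For the lower bound, let $d_j\to0$, and let $H_j$ be a simple $d_j$-separating layer with $M_j$ cells meeting $\Omega$. We may assume that $d_j^nM_j$ tends to a finite limit $\ell$. It suffices to show that $\ell\ge n^{n/2}\mu_n(\Omega')$ for every open convex $\Omega'$ whose closure lies in $\Omega$.

*Step 1: passing to the limit.* Let $H_j'$ consist of the hyperplanes of $H_j$ meeting $\Omega'$. Each contains an $(n-1)$-dimensional ball of some fixed radius $\rho>0$ inside $\Omega$. It therefore contains at least $(\rho/d_j)^{n-1}$ walls of $H_j$ meeting $\Omega$. By Proposition 1, $d_j|H_j'|$ is bounded.

Let $\lambda_j$ put mass $d_j$ at the pair $(w,\theta)$ of each hyperplane of $H_j'$. These pairs stay in a compact set, so along a subsequence $\lambda_j$ converges weakly to a measure $\lambda$.

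Let $\omega_j$ put mass $d_j^n$ at each vertex of $H_j$ in $\Omega'$. Such a vertex lies on exactly $n$ hyperplanes, with independent normals. For a generic linear function, it is the unique minimum point on the closure of one of its $2^n$ adjacent cells. Different vertices thus get different cells, and $\omega_j$ has mass at most $d_j^nM_j$. Along a further subsequence, $\omega_j$ converges weakly to a measure $\omega$ of mass at most $\ell$. Let $p(x)$ be the density of its absolutely continuous part. We shall prove that $p\ge n^{n/2}$ almost everywhere in $\Omega'$.

For a continuous function $\tau\ge0$ on the unit sphere, define the convex function

$$G_\tau(x)=\frac12\int\tau(w)\,|w\cdot x+\theta|\,d\lambda(w,\theta). \tag{12}$$

Define $G_{\tau,j}$ in the same way from $\lambda_j$. Then $G_{\tau,j}\to G_\tau$ locally uniformly.

The distributional Hessian of $\frac12|w\cdot x+\theta|$ is $ww^\top$ times the area measure of the hyperplane. Integrating these area measures against $\lambda$, and recording $w$, gives a measure on pairs $(x,w)$. Disintegrate it with respect to $x$, and multiply the conditional law of $w$ by the density of the absolutely continuous part of the $x$-marginal. This gives finite measures $\nu_x$ on the sphere, independent of $\tau$. By (D), for each $\tau$ and almost every $x$, the function $G_\tau$ has a second-order expansion at $x$ with

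$$\nabla^2G_\tau(x)=\int\tau(w)\,ww^\top d\nu_x(w). \tag{13}$$

Outside one null set, this holds simultaneously for all the functions $|w\cdot v|/(w^\top Tw)$ and $(w^\top Sw)^{-1/2}$ with rational $v$ and rational positive definite $T$, $S$.

*Step 2: at every $x_0\in\Omega'$ outside this null set, $\nu_{x_0}$ satisfies (8).* The argument is a local form of the sign change in Bang's solution of the plank problem [3].

A violation of (8) persists under small changes of $v$ and $T$, so we may take them rational. Assume the left side of (8), and put $\tau(w)=|w\cdot v|/(w^\top Tw)$. By (13), the function

$$\Psi(x)=G_\tau(x)-\nabla G_\tau(x_0)\cdot(x-x_0)-\tfrac12(x-x_0)^\top T^{-1}(x-x_0)$$

has $x_0$ as its unique maximum point on a small closed ball $B\subset\Omega'$ centred at $x_0$. Let $\Psi_j$ be obtained by replacing the first term by $G_{\tau,j}(x)$, and let $x_j$ maximize $\Psi_j$ on $B$. Then $x_j\to x_0$.

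Write $G_{\tau,j}=\frac12\sum_h c_h|f_h|$, where $f_h(x)=w_h\cdot x+\theta_h$ and $c_h=d_j\tau(w_h)$. Choose signs $\varepsilon_h$ with $\varepsilon_hf_h(x_j)=|f_h(x_j)|$. Replacing each $|f_h|$ by $\varepsilon_hf_h$ turns $\Psi_j$ into a quadratic function which is at most $\Psi_j$ and agrees with it at $x_j$. For large $j$ the point $x_j$ is interior to $B$, so it is a critical point of this quadratic. The value of the quadratic at $x_j+z$ is therefore $\Psi_j(x_j)-\frac12z^\top T^{-1}z$.

Reversing one sign $\varepsilon_h$ also gives a function at most $\Psi_j$. Hence, whenever $x_j+z\in B$,

$$0\ge-\tfrac12z^\top T^{-1}z-c_h\varepsilon_hf_h(x_j+z).$$

Take $z=-c_h\varepsilon_hTw_h$, whose length is $O(d_j)$ uniformly in $h$. If $c_h>0$, we obtain

$$|f_h(x_j)|\ge\tfrac12c_h\,w_h^\top Tw_h=\tfrac12d_j\,|w_h\cdot v|. \tag{14}$$

If $c_h=0$, then $f_h$ is constant in direction $v$. In both cases $f_h$ has constant sign on the segment $\{x_j+tv:|t|<d_j/2\}$. For large $j$ this segment lies in $\Omega'$, and so in a single face of $H_j$. Its length $d_j|v|$ is then at most $d_j$, which proves (8).

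*Step 3: counting vertices.* Fix a rational positive definite $S$, and put $\tau(w)=(w^\top Sw)^{-1/2}$. The subdifferential of $G_{\tau,j}$ is constant on each face, and has positive volume only at vertices. At a vertex in $\Omega'$ with normals $w_1,\dots,w_n$, it is a parallelotope. By Hadamard's inequality for the vectors $S^{1/2}w_i$, its volume is

$$d_j^n\,\frac{|\det(w_1,\dots,w_n)|}{\prod_i\sqrt{w_i^\top Sw_i}}\le\frac{d_j^n}{\sqrt{\det S}} .$$

So on $\Omega'$ the Monge–Ampère measure of $G_{\tau,j}$ is at most $\omega_j/\sqrt{\det S}$. We pass to the limit and take absolutely continuous parts. By (D) and (13),

$$p(x)\ge\sqrt{\det S}\;\det\int\frac{ww^\top}{\sqrt{w^\top Sw}}\,d\nu_x . \tag{15}$$

For almost every $x\in\Omega'$ this holds for all rational $S$, and by continuity for all positive definite $S$. By Step 2 we may use the matrix $S$ that Proposition 4 gives for $\nu_x$. Then

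$$p(x)\ge(\det S)^{-1/2}\ge(n/\operatorname{tr}S)^{n/2}\ge n^{n/2}.$$

Integrating over $\Omega'$ concludes the proof. □

Finally, we let the enclosing set vary as well. Call $\Omega$ a *bounding space* if it contains a congruent copy of at least one class of every dichotomy whose interclass distances all lie in $[d,D]$. Both classes are finite and nonempty. This is the role of the intersection of two balls in [5].

**Proposition 6.** *Let $D>7d$ and $\gamma=\frac12\log(\pi e)$. Let $b$ be the least value of $\log M(H,\Omega)$ over all (convex) bounding spaces $\Omega$ and all layers $H$ that are $d$-accurate on $\Omega$. Then*

$$n\{\log(D/d-7)+\gamma\}-O(\sqrt{n\log n})\ \le\ b\ \le\ n\{\log(D/d+2)+\gamma\}, \tag{16}$$

*with an absolute implied constant.*

*Proof.* For the upper bound, let $B[c_+,r_+]$ and $B[c_-,r_-]$ be the smallest balls containing the two classes. Each centre is a convex combination of examples on the boundary of its ball. Draw independent examples $x$ and $y$ from the two classes with these coefficients as probabilities. Then

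$$D^2\ge\mathbb E|x-y|^2=r_+^2+r_-^2+|c_+-c_-|^2,$$

so one of the radii is at most $D/\sqrt2$. The open ball of radius $D/\sqrt2+d/4$ is therefore a bounding space. Its $d$-neighbourhood has radius at most $(D+2d)/\sqrt2$. Now apply (3), with $\alpha(n)\le(2\pi e/n)^{n/2}$.

For the lower bound, let $\Omega$ be a bounding space and $Y$ any set of diameter $D-d$. Take a maximal subset $X\subset Y$ with mutual distances at least $2d$, and let $X'$ be a translate of $X$ by a vector of length $d$. All distances between $X$ and $X'$ lie in $[d,D]$. So $\Omega$ contains a congruent copy of $X$, and $U=\Omega_{+2d}$ contains a congruent copy of $Y$. By (B),

$$\mu_n(U)\ge(D-d)^n\,\alpha(n)\,2^{-n/2-O(\sqrt{n\log n})}.$$

The set $U$ also contains a ball $B[c,(D-d)/2]$. Put $t=6d/(D-d)<1$. By convexity, every $x\in(1-t)U+tc$ has $B[x,3d]\subset U$. Comparing support functions gives $B[x,d]\subset\Omega$. Hence

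$$\mu_n(\Omega_{-d})\ge(1-t)^n\mu_n(U)\ge(D-7d)^n\,\alpha(n)\,2^{-n/2-O(\sqrt{n\log n})}.$$

The result follows from (6) and Stirling's formula. □

When $n$ and $D/d$ are large, we can compare the constants $c$ in $n\{\log(D/d)+c\}$ bits per example:

- for $d$-accurate layers the optimum is $\gamma\approx1.5471$, and the whole gain over $1.8396$ comes from the smaller bounding space;
- for arbitrary $d$-separating layers, using (7) in place of (6) puts the optimum between $\gamma-\frac12\approx1.0471$ and $\gamma$;
- the isodiametric inequality, in place of Proposition 3, would give only $c\ge\frac12$.

## 5. Conclusions

Up to a boundary term, the quotient of volumes in [5] is the least number of cells with which hyperplanes can encode a convex set to accuracy $d/2$. In the limit $d\to0$, it is also the least number with which a simple layer can separate points at distance $d$.

These bounds concern one layer that must work throughout the convex set. They do not apply to layers fitted to individual examples, or to codes obtained by merging cells in later layers, and they do not address the passage from bits to network *size* in [5].

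We have not proved Proposition 5 for layers that are not simple. Making many hyperplanes concurrent reduces the number of cells, and (7) limits the possible gain to half a bit per coordinate. Whether there is any gain at all remains open.

## References

1. Arman, A., Bondarenko, A., Prymak, A., Radchenko, D.: On asymptotic Lebesgue's universal covering problem, arXiv:2512.04023 (2025).
2. Ball, K.M., Prodromou, M.: A sharp combinatorial version of Vaaler's theorem, *Bull. London Math. Soc.* **41**(5) (2009) 853–858.
3. Bang, T.: A solution of the "plank problem", *Proc. Amer. Math. Soc.* **2** (1951) 990–993.
4. Beiu, V.: Entropy bounds for classification algorithms, *Neural Network World* **6**(4) (1996) 497–505.
5. Beiu, V., de Pauw, T.: Tight bounds on the size of neural networks for classification problems, *Rep. LA-UR-97-60*, Los Alamos National Laboratory (1997).
6. Beiu, V., Draghici, S.: Limited weights neural networks: very tight entropy based bounds, *Rep. LA-UR-97-294*, Los Alamos National Laboratory (1997).
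7. Bezdek, K., Lángi, Z.: From the separable Tammes problem to extremal distributions of great circles in the unit sphere, arXiv:2201.11234 (2022).
8. Böröczky, K.J., Lutwak, E., Yang, D., Zhang, G.: Affine images of isotropic measures, *J. Differential Geom.* **99** (2015) 407–442.
9. Draghici, S., Beiu, V.: Entropy based comparison of neural networks for classification, in *Proc. WIRN Vietri'97*, Springer (1998).
10. Evans, L.C., Gariepy, R.F.: *Measure theory and fine properties of functions*, CRC Press, Boca Raton (1992).
11. Fejes Tóth, G.: Totally separable packing and covering with circles, *Studia Sci. Math. Hungar.* **22** (1987) 65–73.
12. Fukuda, K., Saito, S., Tamura, A., Tokuyama, T.: Bounding the number of $k$-faces in arrangements of hyperplanes, *Discrete Appl. Math.* **31** (1991) 151–165.
13. Gutiérrez, C.E.: *The Monge–Ampère equation*, Birkhäuser, Boston (2001).
14. Jung, H.: Ueber die kleinste Kugel, die eine räumliche Figur einschliesst, *J. Reine Angew. Math.* **123** (1901) 241–257.
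15. Lewis, D.R.: Finite dimensional subspaces of $L_p$, *Studia Math.* **63** (1978) 207–212.
16. Plan, Y., Vershynin, R.: Dimension reduction by random hyperplane tessellations, *Discrete Comput. Geom.* **51** (2014) 438–461.
17. Rajput, S., Sreenivasan, K., Papailiopoulos, D., Karbasi, A.: An exponential improvement on the memorization capacity of deep threshold networks, arXiv:2106.07724 (2021).
18. Rogers, C.A.: A note on coverings, *Mathematika* **4** (1957) 1–6.
19. Rogers, C.A.: The packing of equal spheres, *Proc. London Math. Soc.* (3) **8** (1958) 609–620.
20. Villani, C.: *Topics in optimal transportation*, Amer. Math. Soc., Providence (2003).
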